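# When is matrix completion a denoising problem? A phase transition at the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion with sampling probability $p$ and noise level $\sigma$ is commonly benchmarked against denoising a fully observed matrix at noise level $\sigma/\sqrt p$. The two models share their limiting spectrum and their normalized mutual information. We ask whether data from one can be converted into data from the other, in total variation, when the signal and the noise have comparable spectral norms. The answer changes at the threshold where the weakest signal component leaves the noise bulk. Above it, the conversion is possible in both directions and in polynomial time, at the cost of a constant factor in the noise level. This factor cannot tend to one. Below it, the two models separate. No procedure produces a denoising sample with noise of smaller order than $\sigma/\{p\sqrt{\log(1/p)}\}$, and this order is attained for rank one under sparse sampling. The logarithm comes from the locations of the observed entries.

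## 1. Introduction

### 1.1 Literature review

Noisy matrix completion estimates a low-rank matrix $M\in\mathbb R^{m\times n}$ whose entries are revealed with probability $p$ and carry noise of standard deviation $\sigma$. Its error rates are well understood (Keshavan, Montanari and Oh, 2010; Koltchinskii, Lounici and Tsybakov, 2011). Normal approximations are available when the signal exceeds the noise by a diverging factor (Chen et al., 2019; Xia and Yuan, 2021). In these results the noise enters through $\tau=\sigma/\sqrt p$, as though all of $M$ had been observed at noise level $\tau$.

Chen and Yao (2024) carry this analogy into the high-noise regime. Motivated by random matrix methods for denoising, they choose an estimate whose residual has the spectrum of sparse noise. They benchmark it against $p^{-1/2}$ times the denoising error. The analogy has considerable support. Leading singular values and vectors have the same limits in the two models (Benaych-Georges and Nadakuditi, 2012; Nadakuditi, 2014). The normalized mutual information is also universal across weak observation channels (Lesieur, Krzakala and Zdeborová, 2015; Krzakala, Xu and Zdeborová, 2016; Deshpande, Abbe and Montanari, 2017). Each of these results compares one functional of the data. None says whether every method for denoising has a counterpart in completion.

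### 1.2 A perspective from the comparison of experiments

That question has a precise form (Le Cam, 1986). One asks for a randomized map, built without knowledge of $M$, that turns the data of one model into data with nearly the law of the other. Such a map transfers all estimators, tests and confidence sets at once.

Wang (2013) compared quantum state tomography with a trace regression model in this way. The closest work concerns average-case reductions. Lou, Bresler and Pananjady (2025) transform the mean of a scalar Gaussian observation. Bresler and Harbuzova (2025) relate the spiked covariance and spiked Wigner models. Bresler and Harbuzova (2026) increase the sampling density of planted tensors while lowering their order, with target order at least three. To our knowledge, these works give neither a conversion nor an obstruction between sampling densities for a fixed matrix at bounded signal-to-noise ratio.

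### 1.3 Contributions and organization

Let $\theta$ be the lower bound on the nonzero singular values of $M$, in units of $\tau(mn)^{1/4}$. The spectral threshold is $\theta=1$. Our contributions are three-fold.

1. For every $\theta>1$, completion and denoising simulate each other after the noise is multiplied by a constant. This holds for all incoherent matrices of fixed rank and bounded condition number, with polylogarithmically many observations per row.
2. For every $\theta<1$, no constant suffices in either direction as $p\to0$. The smallest denoising noise level obtainable from completion is $\sigma/p$, up to a factor $\sqrt{\log(1/p)}$. For rank one and sparse sampling we find its exact order.
3. For no finite $\theta$ can the loss be reduced to a factor $1+o(1)$.

Section 2 gives the setting and an example. Section 3 describes the conversion, Section 4 states the results, and Section 5 lists what remains open. The proofs are in the Appendix.

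## 2. Preliminary and motivation

### 2.1 Settings and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. The letter $G$ denotes an array of independent standard normal variables, and $\phi$ is its density. The symbol $\lesssim$ hides a constant, and $\lesssim_{\log}$ also hides an absolute power of $\log m$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. "With high probability" means with probability tending to one, uniformly in $M$.

In the experiment $\mathcal E(p,\tau)$ we observe a mask $\Omega$ with independent Bernoulli$(p)$ entries, together with
$$Y=\Omega\circ(M+\tau\sqrt p\,G).$$
Thus $\sigma=\tau\sqrt p$, and $\mathcal E(1,\tau)$ is denoising. We normalize the source experiment to $\tau=1$ and put $d=p\sqrt{mn}$.

For experiments $\mathcal E=(P_M)$ and $\mathcal F=(Q_M)$, the deficiency is
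$$\delta(\mathcal E\to\mathcal F)=\inf_K\sup_M\mathrm{TV}(KP_M,Q_M),$$
where $K$ ranges over Markov kernels. For an inflation factor $t\ge1$, define
$$\Delta_{\rm fill}(t)=\delta\{\mathcal E(p,1)\to\mathcal E(1,t)\},\qquad \Delta_{\rm thin}(t)=\delta\{\mathcal E(1,1)\to\mathcal E(p,t)\}.$$
Both are nonincreasing in $t$.

### 2.2 A motivating example: filling the gaps with noise

Suppose that $\|M\|_\infty\lesssim m^{-1/2}$ and $d\to\infty$. The matrix $Y/p$ has the limiting spectrum of a denoising sample with $t=1$, but its zeros give it away. An alternative is to hide the mask.

For $t\ge p^{-1/2}$, add noise and rescale so that an observed entry has law $N(\nu,1)$, where $\nu=M_{ij}/(tp)$. Fill the other entries with $N(0,1)$ variables. Each entry now has law $pN(\nu,1)+(1-p)N(0,1)$.

Relative to $\phi$, this density and that of $N(p\nu,1)$ differ by $\sum_{k\ge2}(p-p^k)\nu^kH_k/k!$, where $H_k$ are the Hermite polynomials. The $L^4(\phi)$ norm of the difference is $O(p\nu^2)$. By Cauchy–Schwarz, the $\chi^2$ divergence is $O(p^2\nu^4)$ per entry, and these divergences sum to $O(t^{-4}p^{-2})$. Multiplying the matrix by $t$ gives
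$$\Delta_{\rm fill}(t)\to0\quad\text{whenever } t\sqrt p\to\infty. \tag{1}$$
The spectrum therefore suggests the noise level $\sigma/\sqrt p$, while the obvious conversion reaches only about $\sigma/p$. Each turns out to be essentially right on one side of the threshold.

## 3. Methodology and algorithm

### 3.1 Proposed method

A *reading of $v$ at level $s$* is a random vector with law $N(v,s^2I)$. We compute with readings while keeping their noise Gaussian. Three operations are exact.

- **Linear maps.** A Gaussian vector with known covariance at most $s^2I$ becomes a reading at level $s$ after noise is added. Hence a reading of $v$ at level $s$ gives a reading of $Av+b$ at any level at least $\|A\|s$.
- **Cloning.** If $\sum h_k\le1$, a reading at level $s$ gives independent readings at levels $s/\sqrt{h_k}$. Apply the first rule to $v\mapsto(\sqrt{h_k}v)_k$; compare Brennan, Bresler and Huleihel (2018).
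- **Sums.** Independent readings can be added.

Two more operations are approximate. Their total variation errors add under composition. The first is a version of a result of Lou, Bresler and Pananjady (2025).

**Lemma 3.1.** Let $v,v'$ have dimension polynomial in $m$, with $\|v\|_\infty\le s$ and $\|v'\|_\infty\le s'$. Independent readings of them at levels $s,s'$ give a reading of $v\circ v'$ at level $Css'\log^3m$, with negligible error.

Lemma 3.1 cannot produce a whole matrix from its factors at constant cost, since each coordinate would be cloned once for every entry in its row. The next lemma avoids this. It exchanges one quadratic map for any other with the same norm.

**Lemma 3.2.** Let $Q_j:\mathbb R^D\to\mathbb R^{k_j}$, $j=0,1$, have quadratic forms as coordinates, with $|Q_0(v)|=|Q_1(v)|$ for all $v$. Define symmetric matrices $H_j(z)$ by $\langle z,Q_j(v)\rangle=\frac12v^\top H_j(z)v$, and assume $|H_j(z)|\le|z|/4$. There is a kernel that turns independent readings of $Q_0(\vartheta)$ at level $1$ and of $\vartheta$ at level $1/2$ into a reading of $Q_1(\vartheta)$ at level $1$. Its error is at most $C(k_0+k_1)^2(1+|\vartheta|^2)\beta$, where
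$$\beta=\max_j\mathbb P\{\|H_j(Q_j(\vartheta))\|+\|H_j(G)\|>1/8\}.$$
Apart from linear algebra, the kernel draws one sample from an explicit strongly log-concave density.

The proof uses the Hubbard–Stratonovich transformation, as in Bauerschmidt and Bodineau (2019), to construct a common sufficient statistic.

### 3.2 Conversion algorithm

**Algorithm 1.** The input is a sample from $\mathcal E(p,1)$, and the output is a sample from $\mathcal E(q,C)$.

1. Split the data into independent batches.
2. From the largest batch, compute trimmed leading singular vectors $\tilde U,\tilde V$. Estimate $\tilde U^\top M\tilde V$ from a second batch.
3. From the remaining batches, form a reading of $(M\tilde V,M^\top\tilde U)$. The error caused by the masks is removed iteratively with Lemma 3.1.
4. Draw a new mask with probability $q$. Use Lemma 3.2 to generate the product of the two factors on this mask.
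5. Correct for the estimation error in step 2.

Appendix B specifies each step.

## 4. Theoretical results

The following assumptions hold throughout. Constants may depend on $\rho,r,\mu,\kappa,\theta$, which are fixed and known.

**Assumption 1.** $m\to\infty$ with $n\le m$ and $n/m\to\rho\in(0,1]$.

**Assumption 2.** Fix $r\ge1$, $\mu>1$, $\kappa>1$ and $\theta>0$. The parameter space consists of all rank-$r$ matrices $M=UDV^\top$ such that:

- (a) the singular values lie between $\theta(mn)^{1/4}$ and $\kappa\theta(mn)^{1/4}$;
- (b) the rows of $U$ and $V$ have squared norms at most $\mu r/m$ and $\mu r/n$, respectively.

**Assumption 3.** Every sampling probability is at least $m^{-1}\log^\alpha m$, where $\alpha$ is a sufficiently large absolute constant.

### 4.1 Equivalence up to a constant above the threshold

**Theorem 4.1.** If $\theta>1$, there is a constant $C$ such that, for any sampling probabilities $p$ and $q$,
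$$\delta\{\mathcal E(p,1)\to\mathcal E(q,C)\}\to0.$$
In particular, $\Delta_{\rm fill}(C)\to0$ and $\Delta_{\rm thin}(C)\to0$. The kernel can be implemented with polynomially many real arithmetic operations.

Thus any procedure for denoising at level $C\sigma/\sqrt p$ yields a procedure for completion whose output has the same law up to $o(1)$, uniformly in $M$. Polynomial running time is preserved. The same holds with the two models interchanged.

### 4.2 Separation below the threshold

**Theorem 4.2.** Let $\theta<1$ and $t=t_m\ge1$.

- (a) If $t\sqrt{p\log(e/p)}\to0$, then $\Delta_{\rm fill}(t)\to1$.
- (b) If $t\sqrt p\to\infty$, then $\Delta_{\rm fill}(t)\to0$.
- (c) Let $r=1$ and $d\le m^{c_0}$, where $c_0>0$ is a small absolute constant. There is a constant $C$ such that $\Delta_{\rm fill}(t)\to0$ whenever $t\sqrt{p\log(e/p)}\ge C$.
- (d) If $t\{p\log(e/p)\}^{1/4}\to0$, then $\Delta_{\rm thin}(t)\to1$. If $t\ge p^{-1/2}$, then $\Delta_{\rm thin}(t)=0$.

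**Remark 4.1.** The lower bounds place no restriction on computation. Below the threshold, the information about $M$ is spread over many weak correlations. A dense matrix that carries this information must be aligned with those correlations, and the sparse data have too little entropy to arrange this. The entropy is of order $mnp\log(e/p)$ and comes mostly from the locations of the observations. Part (c) shows that this locational entropy can be used.

**Corollary 4.1.** Let $p\to0$ and $\theta\ne1$. In either direction, conversion with vanishing error and bounded inflation is possible if and only if $\theta>1$.

Chen and Yao measure noise by a ratio $R$: the spectral norm of the full noise matrix, divided by $\sqrt p$ times the $r$th singular value of $M$. On that scale the threshold is $R=\rho^{1/4}+\rho^{-1/4}$.

### 4.3 The constant factor cannot be removed

**Theorem 4.3.** Let $\limsup p<1$. For every $\theta>0$ there is $c>0$ such that $\Delta_{\rm fill}(1+c)\ge c$ and $\Delta_{\rm thin}(1+c)\ge c$ for all large $m$.

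**Remark 4.2.** The agreement of the mutual informations is the source of this obstruction. A conversion that loses almost no information must nearly preserve the posterior distribution, and the posterior retains the locations of the observed entries.

## 5. Discussion

At high noise, agreement of spectra does not make completion and denoising the same statistical problem. They are comparable up to a constant when every signal component is visible in the spectrum. They are polynomially far apart when one component may be hidden.

Several questions remain open. We do not determine the best constant above the threshold or treat $\theta=1$. Outside the setting of Theorem 4.2(c), a factor $\sqrt{\log(e/p)}$ separates our bounds for $\Delta_{\rm fill}$. For $\Delta_{\rm thin}$, we only place the exponent between $1/4$ and $1/2$. The noise is assumed Gaussian with known variance, and the algorithm has not been tuned for practical use.

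## Appendix A. Proofs of the two lemmas

### A.1 Proof of Lemma 3.1

Work coordinatewise with $s=s'=1$. A rotation gives independent readings of $(v\pm v')/\sqrt2$, and $vv'$ is half the difference of their squares. It therefore suffices to turn $X\sim N(a,1)$, $|a|\le2$, into $N(\lambda a^2,1)$, where $\ell=\log m$ and $\lambda=c\ell^{-3}$.

Consider the signed kernel $\phi(z)\{1+S(z,x)\}$, where
$$S(z,x)=\sum_{1\le k\le\ell^2}\frac{\lambda^k}{k!}H_k(z)H_{2k}(x).$$
It integrates to one in $z$. Since $\mathbb EH_{2k}(X)=a^{2k}$, its expectation is the truncated Hermite series of $\phi(z-\lambda a^2)$. The $L^1$ truncation error is at most $(\sum_{k>\ell^2}1/k!)^{1/2}$, which is negligible.

We have $|H_k(z)|=|\mathbb E(z+iG)^k|\le(|z|+\sqrt k)^k$. For small $c$, this gives $|S|\le1$ when $|z|,|x|\le\ell$. It also gives
$$\mathbb ES(G,X)^2=\sum_k\frac{\lambda^{2k}}{k!}\mathbb EH_{2k}(X)^2\le1.$$
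By Cauchy–Schwarz, the expected negative mass of the kernel is negligible. Its normalized positive part is the required Markov kernel. ∎

### A.2 Proof of Lemma 3.2

For $z=(z_0,z_1)$, put $\Sigma(z)=I+H_0(z_0)+H_1(z_1)$. When $\Sigma$ is positive definite, let $f(z,\cdot)$ be the density of $N(\Sigma\vartheta,\Sigma)$. Its Fourier transform is
$$\hat f(z,\eta)=\exp\{\tfrac12(\vartheta+i\eta)^\top\Sigma(\vartheta+i\eta)-\tfrac12\vartheta^\top\Sigma\vartheta\}.$$
Let $\mathcal L_j=\frac12\nabla^2_{z_j}+Q_j(\vartheta)\cdot\nabla_{z_j}$, where $\nabla^2$ is the Laplacian. Differentiation gives
$$\mathcal L_j\hat f=\tfrac12\sum_l\{Q_{j,l}(\vartheta+i\eta)^2-Q_{j,l}(\vartheta)^2\}\hat f.$$
The polynomial $\sum_lQ_{j,l}^2$ does not depend on $j$. Hence
$$(\mathcal L_1-\mathcal L_0)f=0. \tag{2}$$

**Interpolation.** Let $k=k_0+k_1$. Convolve the indicator of $\{\|\Sigma-I\|\le3/8\}$ with a smooth product density supported on $\{\|z\|_\infty\le1/(4\sqrt k)\}$. The result $\chi$ equals $1$ when $\|\Sigma-I\|\le1/4$ and $0$ when $\|\Sigma-I\|\ge1/2$. It satisfies $|\partial_l\chi|\le C\sqrt k$ and $|\partial_l^2\chi|\le Ck$.

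For $u\in[0,1]$, take independent
$$z_0\sim N((1-u)Q_0(\vartheta),(1-u)I),\qquad z_1\sim N(uQ_1(\vartheta),uI),$$
and set $g_u(v)=\mathbb E\chi(z)f(z,v)$. Then $\partial_ug_u=\mathbb E(\mathcal L_1-\mathcal L_0)(\chi f)$.

By (2), every surviving term contains a derivative of $\chi$, and so vanishes outside an event of probability $2\beta$. On the support of $\chi$, the Gaussian Fisher information formula gives $\int|\partial_lf|\,dv\le C(1+|\vartheta|)$. Also $|Q_j(\vartheta)|\le|\vartheta|^2$. Therefore
$$\|g_1-g_0\|_1\le Ck^2(1+|\vartheta|^2)\beta. \tag{3}$$

**The kernel.** Let $z_0$ and $X$ be the two given readings, and put $\Sigma=I+H_0(z_0)$. If $\|\Sigma-I\|\le1/2$, form
$$v=\Sigma X+(\Sigma-\Sigma^2/4)^{1/2}G.$$
Otherwise put $v=0$. The law of $v$ is within $C\beta$ of $g_0$.

Now put $\Sigma=I+H_1(z)$ and $\mathcal C=\{z:\|H_1(z)\|\le1/2\}$, and let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Since $\frac12\vartheta^\top\Sigma\vartheta=\frac12|\vartheta|^2+\langle z,Q_1(\vartheta)\rangle$,
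$$1_{\mathcal C}(z)\phi(z-Q_1(\vartheta))f((0,z),v)=1_{\mathcal C}(z)\phi(z)\phi_\Sigma(v)\,e^{v\cdot\vartheta-|\vartheta|^2/2-|Q_1(\vartheta)|^2/2}.$$
The two marginals of this subprobability density are within $C\beta$ of $g_1$ and $N(Q_1(\vartheta),I)$. Its conditional density of $z$ given $v$ is proportional to $1_{\mathcal C}(z)\phi(z)\phi_\Sigma(v)$, which is free of $\vartheta$. Sampling from this density and using (3) proves the error bound.

Finally, $\mathcal C$ is convex and $-v^\top\Sigma^{-1}v$ is concave in $\Sigma$. On $\mathcal C$, the second derivative of $-\frac12\log\det\Sigma$ in direction $h$ is at most $2|H_1(h)|^2\le|h|^2/8$. The conditional density is therefore strongly log-concave. ∎

## Appendix B. Proof of Theorem 4.1

We use the following norm bound (Bandeira and van Handel, 2016; Latała, van Handel and Youssef, 2018, Section 4). Let $X$ have independent centered entries bounded by $b$, with row and column sums of variances at most $v_1^2$ and $v_2^2$. For fixed $\epsilon>0$,
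$$\mathbb P\{\|X\|>(1+\epsilon)(v_1+v_2)+u\}\le(m+n)e^{-c_\epsilon u^2/b^2}. \tag{4}$$
Gaussian factors are first truncated at $\log m$, with negligible error. Assumption 2 gives $\|M\|_\infty\lesssim m^{-1/2}$. When a bound required by the kernel fails, its output is arbitrary.

### B.1 Splitting

Given weights with $\sum h_k\le1$, we can produce independent samples from the experiments $\mathcal E(h_kp,1/h_k)$. Clone each observed value with these weights. Let $\bar p=1-\prod(1-h_kp)\le p$. With probability $\bar p/p$, give an observed entry independent Bernoulli$(h_kp)$ batch memberships, conditioned on at least one being positive. Otherwise discard it. The memberships then have exactly the required product law.

Choose $\epsilon>0$ with $(1-3\epsilon)\theta>1$, and let $K=\lceil\log m\rceil$. Batch I has weight $1-3\epsilon$, and batch II has weight $\epsilon$. Batches $1,\dots,K-1$ have weight $\epsilon/K$, and batch $K$ has weight $\epsilon$. Denote the parameters of batch $k$ by $p_k,\tau_k$.

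### B.2 The pilot

Write $Y_{\rm I}/p_{\rm I}=M+N$, and let $\mathcal N$ be the symmetric dilation of $N/(\tau_{\rm I}\sqrt m)$. The independent entries of $\mathcal N$ are centered, with variance $(1+o(1))/m$ and $k$th absolute moment $O(m^{-1}d^{1-k/2})$. By (4), $\|\mathcal N\|\le1+\sqrt\rho+o_P(1)$.

Let $u,v$ be fixed vectors with entries $O(m^{-1/2})$, and expand $\mathbb Eu^\top\mathcal N^kv$ over walks. A walk shape with $e$ distinct edges and $j\le e+1$ vertices contributes $O(m^{j-e-1}d^{e-k/2})$, and each edge must be used at least twice. Only trees with every edge used exactly twice survive. The same count for two walks sharing an edge gives variance $O(1/m)$.

Summing the Neumann series, we obtain for each $z>1+\sqrt\rho$
$$\mathrm{diag}(U,V)^\top(z-\mathcal N)^{-1}\mathrm{diag}(U,V)\to\mathrm{diag}(g_1I_r,g_2I_r)$$
in probability. The tree generating functions satisfy $g_1=(z-\rho g_2)^{-1}$ and $g_2=(z-g_1)^{-1}$, so $g_1g_2\uparrow\rho^{-1/2}$ as $z\downarrow1+\sqrt\rho$.

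We now use the Schur complement argument of Benaych-Georges and Nadakuditi (2012). Each singular value $s$ of $M/(\tau_{\rm I}\sqrt m)$ with $s^2g_1g_2$ above and bounded away from $1$ produces an outlier above $z$. Since $\theta/\tau_{\rm I}>1$, the $r$th singular value of $M+N$ exceeds $\|N\|+c\sqrt m$ with high probability.

Every unit vector $v$ in the leading $r$-dimensional right singular space of $M+N$ thus has $|Mv|\ge c\sqrt m$. If $V_0$ is an orthonormal basis of this space, the least singular value of $V^\top V_0$ is bounded below.

Set to zero the rows of $V_0$ with norm above $B/\sqrt n$. There are at most $rn/B^2$ such rows, so $V^\top V_0$ changes by at most $r\sqrt\mu/B$. For a large constant $B$, the trimmed matrix $\tilde V$ has $\|\tilde V\|\le1$, $\|\tilde V\|_\infty\lesssim m^{-1/2}$ and $\|(V^\top\tilde V)^{-1}\|\lesssim1$. Construct $\tilde U$ in the same way.

Put
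$$x=M\tilde V,\qquad y=M^\top\tilde U,\qquad\vartheta=(x,y),\qquad A=\tilde U^\top x.$$
Then $M=xA^{-1}y^\top$, $\|\vartheta\|_\infty\lesssim1$ and $\|A^{-1}\|\lesssim m^{-1/2}$. The estimate $\hat A=\tilde U^\top Y_{\rm II}\tilde V/p_{\rm II}$ has $\mathbb E|\hat A-A|^2\lesssim1$.

From now on, condition on a pilot with these properties and with $|\hat A-A|\le\log\log m$. Let $T=\sqrt m\hat A^{-1}$, which is known and bounded. Then
$$M=F(\vartheta)+m^{-1}x\Gamma y^\top,\qquad F(x,y)=m^{-1/2}xTy^\top, \tag{5}$$
where $\Gamma=m(A^{-1}-\hat A^{-1})$. The matrix $\Gamma_0=T(\hat A-\tilde U^\top x)T$ is affine in $x$, and it satisfies $|\Gamma_0|\lesssim\log\log m$ and $|\Gamma-\Gamma_0|\to0$.

### B.3 A reading of the factors

Let $S(X)=(X\tilde V,X^\top\tilde U)$, so that $S(M)=\vartheta$. Put $W_k=\Omega_k/p_k-\mathbf 1\mathbf 1^\top$. If $X$ is independent of $W_k$, Bernstein's inequality and (4) give, outside a negligible event,
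$$\|S(W_k\circ X)\|_\infty\lesssim_{\log}p^{-1/2}\|X\|_\infty,\qquad\|W_k\|\lesssim_{\log}\sqrt{m/p}. \tag{6}$$

Define the unobserved vectors
$$\vartheta_0=0,\qquad\vartheta_k=\vartheta+S\big(W_k\circ\{M-F(\vartheta_{k-1})\}\big).$$
They depend on the masks but not on the noise. By (5) and (6), the errors $e_k=\|\vartheta_k-\vartheta\|_\infty$ satisfy
$$e_k\lesssim_{\log}d^{-1/2}(e_{k-1}+m^{-1/2})$$
as long as $e_{k-1}\le\max(e_0,1)$. By Assumption 3, all $\vartheta_k$ have bounded entries and $e_K\lesssim_{\log}(md)^{-1/2}$. Hence $|\vartheta_K-\vartheta|\to0$.

Condition on masks for which these bounds hold and all row and column counts are at most twice their means. We construct a reading of $\vartheta_k$ at level $C\tau_k$ by induction.

The statistic $S(Y_k/p_k)$ is Gaussian with mean $\vartheta+S(W_k\circ M)$ and known covariance $O(\tau_k^2)$. It remains to obtain a reading of $S(W_k\circ F(\vartheta_{k-1}))$. Each column of its first component is a sum of $r$ vectors of the form
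$$u\circ\{m^{-1/2}W_k(v\circ\tilde v)\}.$$
Here $\tilde v$ is a column of $\tilde V$, while $u$ and $v$ are bounded linear images of $\vartheta_{k-1}$ with bounded entries. The second component is analogous.

By (6), the vector in braces has entries $\lesssim_{\log}d^{-1/2}$. The linear map that produces it from $v$ has norm $\lesssim_{\log}d^{-1/2}$ as well. Clone the reading of $\vartheta_{k-1}$ and apply Lemma 3.1. This gives the required reading at level $\lesssim_{\log}d^{-1/2}$, which is below $1$. Subtracting it completes the induction.

Since $\tau_K=1/\epsilon$ and $|\vartheta_K-\vartheta|\to0$, we now have a reading of $\vartheta$ at a constant level, with error $o(1)$.

### B.4 Generating the main term

Draw a new mask $\Omega'$ with probability $q$. Put $w=\Omega'/q$, $W=w-\mathbf 1\mathbf 1^\top$ and $\omega=C\sqrt{m/q}$. With high probability, $\|W\|\le\omega$ and all row and column sums of $w$ are at most $2m$. Fix such a mask.

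It suffices to obtain a reading of $\sqrt w\circ M$ at a constant level. Its entrywise product with $\sqrt q\,\Omega'$ is the target sample. By cloning, we may treat the two terms of (5) separately.

In this subsection, rename a small constant multiple of $(xT,y)$ as $\vartheta=(x,y)$. We may then assume that any fixed number of independent readings at level $1/2$ is available. Write $x_i,y_j$ for the rows. For a small constant $\lambda$, set
$$Q=\frac{\lambda}{\sqrt m}\sqrt w\circ(xy^\top),\qquad Q_0=\frac\lambda{\sqrt{2m}}\Big(x^\top x,\ y^\top y,\ (\sqrt\omega\,x_ix_i^\top)_i,\ (\sqrt\omega\,y_jy_j^\top)_j\Big).$$
Let $J$ be the symmetric operator whose quadratic form at $z=(P,P',(P_i),(P'_j))$ is
$$2\langle P,P'\rangle+2\omega^{-1}\sum_{ij}W_{ij}\langle P_i,P'_j\rangle.$$
Then $\|J\|\le1$ and
$$\langle Q_0,JQ_0\rangle=\frac{\lambda^2}m\sum_{ij}w_{ij}\langle x_i,y_j\rangle^2=|Q|^2.$$
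Thus $Q_1=(Q,(I-J)^{1/2}Q_0)$ has the same norm as $Q_0$ at every point.

**A reading of $Q_0$.** Lemma 3.1 gives the last two blocks at level $\lesssim_{\log}\sqrt{\omega/m}\to0$.

For the first block, take a clone $\hat x=x+G/2$. The map $x\mapsto m^{-1/2}(\hat x^\top x+x^\top\hat x)$ has bounded norm with high probability. Given $\hat x$, another clone therefore yields a reading, at a fixed level, of
$$\frac{\hat x^\top x+x^\top\hat x-\hat x^\top\hat x+mI/4}{\sqrt m}=\frac{x^\top x}{\sqrt m}-\frac{G^\top G-mI}{4\sqrt m}.$$
The last term has fixed dimension, is free of $x$, and converges weakly to a centered Gaussian. Convolution with the independent noise of the reading turns this into convergence in total variation. We obtain a reading of $x^\top x/\sqrt m$ at a constant level, and similarly for $y$. For small $\lambda$, this gives a reading of $Q_0$ at level $1$.

**The conditions of Lemma 3.2.** The matrix $H_0(z)$ is block diagonal. Its blocks are the symmetric parts of $\lambda\sqrt{2/m}\,(P+\sqrt\omega P_i)$ and $\lambda\sqrt{2/m}\,(P'+\sqrt\omega P_j')$. The matrix $H_Q(z)$ is the symmetric dilation of $\lambda m^{-1/2}\sqrt w\circ z$, tensored with $I_r$. Also
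$$H_1(z,z')=H_Q(z)+H_0((I-J)^{1/2}z').$$
These formulas give $|H_j(z)|\lesssim\lambda|z|$.

At the means, the matrices involved are
$$\frac{\lambda^2}m(x^\top x+\omega x_ix_i^\top),\qquad\frac{\lambda^2}m\sum_jw_{ij}y_jy_j^\top,\qquad\frac{\lambda^2}m\,w\circ(xy^\top),$$
and their counterparts with $x$ and $y$ interchanged. Each has norm $O(\lambda^2)$, by the bounds on $\|\vartheta\|_\infty$ and on the row and column sums of $w$.

Outside a negligible event, the Gaussian parts of the diagonal blocks are $\lesssim_{\log}\sqrt{\omega/m}$, and $\|H_Q(G)\|\lesssim\lambda$ by (4). So $\beta$ is negligible for small $\lambda$. Lemma 3.2 gives a reading of $Q_1$, and hence of $Q$.

### B.5 Generating the correction

Return to the notation of (5). Replacing $\Gamma$ by $\Gamma_0$ changes $m^{-1}\sqrt w\circ(x\Gamma y^\top)$ by $o(1)$ in Frobenius norm.

Take independent readings $\hat x,\hat y$ of $x,y$, and a further reading of $\Gamma_0$, all at constant levels. The map $B\mapsto m^{-1}\sqrt w\circ(\hat xB\hat y^\top)$ has squared norm at most
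$$m^{-2}\|w\|\Big(\sum|\hat x_i|^4\sum|\hat y_j|^4\Big)^{1/2},$$
which is bounded with high probability. On that event we obtain, at a constant level $s\ge1$, a reading of
$$m^{-1}\sqrt w\circ(x\Gamma_0y^\top)+E,\qquad E=m^{-1}\sqrt w\circ(\hat x\Gamma_0\hat y^\top-x\Gamma_0y^\top),$$
with $|E|\lesssim\log\log m$.

The perturbation $E$ disappears when $\hat x,\hat y$ are discarded. It is centered. Expanding it into two linear Gaussian terms and one bilinear term gives
$$\mathbb E\langle B,E\rangle^2\lesssim m^{-2}(m+q^{-1})|\Gamma_0|^2|B|^2,\qquad\mathbb E|E|^2\lesssim|\Gamma_0|^2.$$
For an independent copy $E'$, it follows that $\mathbb E\langle E,E'\rangle^2\lesssim|\Gamma_0|^4/m$.

Restrict both copies to the good event. The likelihood ratio of the restricted mixture to the desired Gaussian has mean $1-o(1)$. Its second moment is the restricted expectation of $e^{\langle E,E'\rangle/s^2}$, which is at most
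$$1+e^{C(\log\log m)^2}\,\mathbb E|\langle E,E'\rangle|=1+o(1).$$
The total variation error thus tends to zero. Adding the two readings gives the reading of $\sqrt w\circ M$.

All steps use linear algebra and explicit one-dimensional sampling, except for the draw in Lemma 3.2. That density is strongly log-concave on a convex set containing the unit ball, with polynomially bounded parameters. It can be sampled to error $o(1)$ in polynomial time (Lovász and Vempala, 2006). ∎

## Appendix C. Proof of Theorem 4.2

### C.1 The sign model

All lower bounds use one prior. Let $\xi=(a,b)$ be uniform on $\{\pm1\}^m\times\{\pm1\}^n$. Choose $\theta_1\in(\theta,\kappa\theta)$, with $\theta_1<1$ when $\theta<1$, and set
$$M=\theta_1(mn)^{-1/4}\Big(ab^\top+\sum_{k=2}^ra_kb_k^\top\Big).$$
Here the $a_k$, and likewise the $b_k$, are fixed and asymptotically orthogonal sign vectors. This matrix satisfies Assumption 2 with high probability.

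The fixed sum can be subtracted in both experiments, so we take $M=\theta_1(mn)^{-1/4}ab^\top$. A kernel with uniform error $\delta$ makes the joint law of $\xi$ and its output $(\delta+o(1))$-close to the joint law of $\xi$ and a true target sample. Given the source data and the output, $\xi$ follows the source posterior $\pi$.

Write
$$R=\langle a,a'\rangle\langle b,b'\rangle,\qquad H=mnp\log(e/p).$$

**Lemma C.1.** Let $\theta_1<1$. The completion data can be generated from a discrete observation $\mathsf D$ with entropy $O(H)$ whose posterior satisfies $\pi^{\otimes2}(R^2)=O_P(mn)$. The same posterior bound holds in $\mathcal E(1,1)$. There, the likelihood ratio $L$ of the mixture against pure noise also satisfies $L+L^{-1}=O_P(1)$.

*Proof.* A standardized observation is $\zeta=\beta a_ib_j+G$, where $\beta=\theta_1/\sqrt d$. Its modulus is independent of $\xi$. Given the modulus, its sign has mean $a_ib_j\tanh(\beta|\zeta|)$.

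Round $|\zeta|$ up to $\bar\zeta\in\epsilon\mathbb N$. Let $\mathsf D$ consist of the mask, the values $\bar\zeta$, and independent signs with means $a_ib_j\min(1,\beta\bar\zeta)$. Drawing $|\zeta|$ given $\bar\zeta$ and flipping signs with suitable probabilities reproduces the original data. Each observed entry contributes $O(1)$ to the entropy, and the mask contributes $O(H)$.

Let the null law of $\mathsf D$ have fair signs, and let $L_\xi$ be the likelihood ratio. With $\nu=p\,\mathbb E\min(1,\beta\bar\zeta)^2$,
$$\mathbb E_0L_\xi L_{\xi'}=\prod_{ij}(1+\nu a_ia_i'b_jb_j')\le e^{\nu R}.$$
For small $\epsilon$, we have $\limsup\nu\sqrt{mn}<1$. In $\mathcal E(1,1)$ the corresponding expectation equals $e^{\nu R}$, with $\nu\sqrt{mn}=\theta_1^2$.

For $|c|<1$, the sub-Gaussian bound for sums of signs gives
$$\mathbb Ee^{cR/\sqrt{mn}}\le\mathbb Ee^{c^2\langle a,a'\rangle^2/2m}\le(1-c^2)^{-1/2}.$$
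Hence $L=\mathbb E_\xi L_\xi$ satisfies
$$\mathbb E\big[L\,\pi^{\otimes2}(1+R^2/mn)\big]=\mathbb E_0\big[L^2\pi^{\otimes2}(1+R^2/mn)\big]\le C.$$
Since $\mathbb P(L<\eta)\le\eta$, the claims follow. ∎

This is the usual second-moment calculation for spiked models; see Perry et al. (2018).

### C.2 Parts (a) and (b)

Part (b) is (1). For (a), fix $\eta>0$. Apply Markov's inequality to $-\log\mathbb P(\mathsf D)$ and use Lemma C.1. This gives a set $\mathcal D$ of at most $e^{C_\eta H}$ values of $\mathsf D$, with probability at least $1-\eta$, on which $\pi^{\otimes2}(R^2)\le C_\eta mn$.

For $\mathsf D\in\mathcal D$, define the seminorm
$$\Phi_{\mathsf D}(Z)=\big\{\pi\big((a^\top Zb)^2\big)\big\}^{1/2}.$$
The matrix of its quadratic form has trace $mn$ and squared Frobenius norm $\pi^{\otimes2}(R^2)$. Thus $\mathbb E\Phi_{\mathsf D}(G)\le\sqrt{mn}$, and $\Phi_{\mathsf D}$ is $C_\eta(mn)^{1/4}$-Lipschitz.

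A standardized target sample is $Z=\gamma ab^\top+G$, with $\gamma=\theta_1(mn)^{-1/4}/t$. Gaussian concentration and a union bound give, with high probability,
$$\max_{\mathsf D\in\mathcal D}\Phi_{\mathsf D}(Z)\le\sqrt{mn}+C_\eta(mn)^{1/4}\big(\sqrt H+\gamma\sqrt{mn}\big).$$
The right side is $o(\gamma mn)$, because $t\sqrt{p\log(e/p)}\to0$. Under the target law, the event
$$\mathcal A=\Big\{a^\top Zb\ge\gamma mn/2,\ \ \max_{\mathsf D\in\mathcal D}\Phi_{\mathsf D}(Z)\le\eta\gamma mn\Big\}$$
therefore has probability tending to one.

Now let $Z$ be generated from $\mathsf D$ by any kernel. Given $(\mathsf D,Z)$, the parameter follows $\pi$. Markov's inequality gives $\mathbb P(\mathcal A)\le\eta+4\eta^2$. Since $\eta$ is arbitrary, $\Delta_{\rm fill}(t)\to1$. ∎

### C.3 Part (c)

Here $M$ is any rank-one matrix satisfying Assumption 2. Since $\log(e/p)\asymp\log m$, it suffices to take $t=C_1(p\log m)^{-1/2}$ with $C_1$ large.

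**The kernel.** Split the data into four equal batches, with rate $p_0=p/4$ and noise level $\sigma_0=2\sqrt p$. Let $B_1,B_2,B_3$ be the sign matrices of the first three, with zeros at missing entries. Put $F=B_1B_2^\top B_3$.

With $c_1=p_0\sqrt{2/\pi}/\sigma_0$, the common mean $\bar B$ of the $B_k$ has entries $c_1M_{ij}(1+O(1/d))$. Since $MM^\top M=|M|^2M$, we have $\mathbb EF=c_1^3|M|^2M$ up to a relative Frobenius error $O(1/d)$.

In the fourth batch, $\hat v=p_0^{-1}\sum\Omega_{ij}(Y_{ij}^2-\sigma_0^2)$ estimates $|M|^2$ with relative error $O_P(\sqrt{d/m})$. Condition on $\hat v$, and set
$$s=(tc_1^3\hat v)^{-1}\asymp\frac{\sqrt{\log m}}{C_1d},\qquad A=sF,\qquad A_0=\mathbb EA,\qquad\eta=s^2mnp_0^3.$$
Output $tZ$, where $Z=A+\sqrt{1-\eta}\,G$. We have $|M|/t\lesssim\sqrt{d\log m}$, so $|A_0-M/t|\to0$. It remains to show that the law of $Z$ approaches $N(A_0,I)$.

**Path counts.** Let $B_k'$ be independent copies, and put $X=s^2B_3'F^\top B_1'$. The entries of $F$ and of $X/s^2$ are signed counts of paths in layered random graphs, with three and five independent layers of edges respectively.

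A connected subgraph of bounded size with $c$ independent cycles has expected count at most $m^{1-c}d^{O(1)}$. Three paths with common endpoints force $c\ge2$. So with high probability all degrees are at most $Cd$, $\|F\|_\infty\le2$ and $\|X\|_\infty\le2s^2$. Moreover,
$$\begin{aligned}\langle A,A_0\rangle&=|A_0|^2+o_P(1),&\quad\eta|A|^2&=mn\eta^2+o_P(1),\\ \langle X,\bar B\rangle&=|A_0|^2+o_P(1),&\quad p_0|X|^2&=mn\eta^2+o_P(1).\end{aligned} \tag{7}$$

Indeed, each left side is a sum over connected subgraphs of bounded size, with coefficients at most $d^{O(1)}/m$. Two terms are independent unless they share an edge, so each variance is at most $d^{O(1)}/m$. The means of the two inner products are exact. In the squared norms, identical pairs of paths give $mn\eta^2$. Distinct pairs contain a cycle and contribute at most $d^{O(1)}/m$. All these errors vanish for small $c_0$.

**Second moment.** Restrict $(B_1,B_2,B_3)$ to a high-probability event on which the degrees are at most $Cd$, $\|F\|_\infty\le2$, and the first line of (7) holds with deterministic $o(1)$ errors.

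Let $L_A$ be the likelihood ratio of $N(A,(1-\eta)I)$ to $N(A_0,I)$, and write $\bar A=A-A_0$. Under the latter law, a Gaussian integral gives
$$\mathbb E[L_AL_{A'}]=(1-\eta^2)^{-mn/2}\exp\frac{\langle\bar A,\bar A'\rangle-\eta(|\bar A|^2+|\bar A'|^2)/2}{1-\eta^2}.$$
When both copies lie in the restricted event, this equals
$$\exp\{\langle A,A'\rangle-|A_0|^2-mn\eta^2/2+o(1)\}. \tag{8}$$

Now $\langle A,A'\rangle=\langle X,B_2'\rangle$. Drop the restrictions that involve $B_2'$ and integrate over it. The conditional expectation of $e^{\langle A,A'\rangle}$ is at most $e^\Psi$, where
$$\Psi=\sum_{ij}\{p_0(\cosh X_{ij}-1)+\bar B_{ij}\sinh X_{ij}\}.$$
With high probability, $X$ has $O(md^5)$ nonzero entries, each of size at most $2s^2$. Taylor expansion and (7) give
$$\Psi=|A_0|^2+mn\eta^2/2+o_P(1), \tag{9}$$
since the remainder is $O(d^6(d^{-1/2}s^6+s^8))=o(1)$.

To control rare values of $\Psi$, consider all configurations of the five remaining matrices with degrees at most $Cd$ and $\|F\|_\infty\le2$. On this set,
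$$\|X\|_\infty\le2s^2(Cd)^2\le(\log m)/10$$
once $C_1$ is large. Two such configurations that differ in $k$ rows give matrices $X$ that differ in $O(kd^5)$ entries. Hence $\Psi$ is Lipschitz on this set for the Hamming distance on the $5m$ independent rows, with constant $O(m^{-9/10}d^6)$.

Extend $\Psi$ to all configurations with the same Lipschitz constant. By the bounded differences inequality, the extension is sub-Gaussian with variance proxy $O(m^{-4/5}d^{12})=o(1)$. By (9), its exponential moment is at most $\exp\{|A_0|^2+mn\eta^2/2+o(1)\}$.

With (8), the likelihood ratio of the restricted mixture has second moment at most $1+o(1)$. Its mean tends to one, so it converges to one in $L^1$. ∎

### C.4 Part (d)

Deleting entries proves the second statement. For the first, put $N=mnp$ and $\beta=\theta_1/(t\sqrt d)$. Let $\mathcal B$ be the set of matrices with entries in $\{0,\pm1\}$, at most $2N$ nonzero entries, and norm at most $C\sqrt d$. Then $\log\#\mathcal B\lesssim H$. Define
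$$S_B=\{\xi:a^\top Bb\ge N\beta/2\}.$$
By (4) and Chebyshev's inequality, the sign matrix $B$ of a true target sample satisfies $B\in\mathcal B$ and $\xi\in S_B$ with high probability.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $\mathbb P(a^\top Bb\ge u)\le2\exp\{-c\min(u^2/|B|^2,u/\|B\|)\}$. So each $S_B$ with $B\in\mathcal B$ has prior mass at most $2e^{-K}$, where $K=c\sqrt{mn}/t^2$. The hypothesis on $t$ says that $K^2/H\to\infty$.

We show that all these sets also have small posterior mass. The argument adapts a convexity device used for spin glass free energies (Talagrand, 2003). The source is $Z=\gamma ab^\top+G$, with $\gamma=\theta_1(mn)^{-1/4}$. Let
$$f_B(Z)=\log\mathbb E_\xi[1_{S_B}L_\xi(Z)].$$
This function is convex. By Markov's inequality, the set $\{f_B\le-K+\log4\}$ has standard Gaussian measure at least $1/2$.

Fix $\eta>0$. By Lemma C.1, with probability at least $1-\eta$ the quantities $L$, $1/L$ and $\pi^{\otimes2}(R^2)/mn$ are at most $C_\eta$. If such a $Z$ has $\pi(S_B)\ge\eta$, then $f_B(Z)\ge-C_\eta'$ and
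$$|\nabla f_B(Z)|^2=\gamma^2\pi^{\otimes2}(R\mid S_B\times S_B)\le\gamma^2\eta^{-1}\pi^{\otimes2}(R^2)^{1/2}\le C_\eta'.$$
By convexity, $Z$ is at distance at least $c_\eta K$ from $\{f_B\le-K+\log4\}$.

Gaussian isoperimetry and a union bound show that all such $Z$ together have null probability at most $\#\mathcal B\,e^{-c_\eta'K^2}\to0$. Since $L\le C_\eta$ there, the same holds under the mixture. For any kernel, the probability that its output satisfies $B\in\mathcal B$ and $\xi\in S_B$ is therefore at most $2\eta+o(1)$. ∎

## Appendix D. Proof of Theorem 4.3

Use the sign model of Section C.1, now without requiring $\theta_1<1$. If the theorem fails, then along a subsequence one of the two conversions has $t\to1$ and error tending to zero.

**The posterior entropies agree.** This is the channel universality argument cited in Section 1.1. Let $s$ be a random sign with mean $u$. Given $\zeta=\sqrt v\,s+G$, its posterior mean is $\tanh(\operatorname{artanh}u+\sqrt v\,\zeta)$, which has variance $O(v)$ for $v\le1$. The identity $dI/dv=\mathrm{mmse}/2$ (Guo, Shamai and Verdú, 2005) gives
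$$I(s;\zeta)=v(1-u^2)/2+O(v^2),$$
uniformly in $u$.

Replace the entries of one experiment by those of the other, one at a time. Apply the expansion to $s=a_ib_j$, conditionally on the other entries. Each replacement changes the mutual information by $O(|t-1|/m+p/d^2)$. The two posterior entropies of $\xi$ thus differ by $O(m|t-1|+m/d)=o(m)$.

**The posteriors agree.** In both models the posterior has the form $\pi_J(\xi)\propto e^{a^\top Jb}$, where $J$ is a multiple of $Y$. Let $J_1$ come from the source and $J_2$ from the output of the kernel.

For a true target sample, a Gaussian union bound gives $\max_{a,b}|a^\top Jb|\le Cm$ with high probability. Replace $J_2$ by zero when this bound fails. Then $0\le-\log\pi_{J_2}(\xi)\le C'm$, so the mean of this variable is at most the target posterior entropy plus $o(m)$.

Given $(J_1,J_2)$, the parameter follows $\pi_{J_1}$. Subtracting the source posterior entropy gives
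$$\mathbb E\,\mathrm{KL}(\pi_{J_1}\|\pi_{J_2})=o(m).$$
Under $\pi_J$, given $b$, the $a_i$ are independent with means $\tanh(Jb)_i$. The chain rule and Pinsker's inequality yield
$$\sum_i\mathbb E\{\tanh(J_1b)_i-\tanh(J_2b)_i\}^2=o(m).$$
Choose $i$ uniformly at random. Since $\mathbb E(J_1b)_i^2=O(1)$, we get $((J_1-J_2)b)_i\to0$ in probability.

Draw $b'$ from $\pi_{J_1}(\cdot\mid a)$, conditionally independently of $b$. The triple $(J_1,J_2,b')$ has the same law as $(J_1,J_2,b)$, so
$$\sum_j(J_1-J_2)_{ij}(b_j-b_j')\to0\quad\text{in probability}. \tag{10}$$

**The contradiction.** Given $(J_1,J_2,a,i)$, the differences $b_j-b'_j$ are independent and symmetric. They are nonzero with probabilities $q_j=\frac12\operatorname{sech}^2(J_1^\top a)_j$. We use three facts.

- With high probability, row $i$ of the sparse matrix has at least $(1-p)n/2$ zeros.
- With high probability, only a fraction $O(c)$ of row $i$ of the dense matrix is below $c/\sqrt m$ in absolute value.
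- The expected fraction of $j$ with $q_j<c$ tends to zero with $c$, because $\mathbb E(J_1^\top a)_j^2=O(1)$.

The first two facts concern one matrix at a time, so they also hold for the output of the kernel. For small $c$, with probability at least $1/2$, there are thus at least $cn$ indices with $q_j\ge c$ and $|(J_1-J_2)_{ij}|\ge c/\sqrt m$.

With high conditional probability, at least $c^2n/2$ of these indices have $b_j\ne b_j'$. Given the set of disagreements, the sum in (10) is then a Rademacher sum with variance bounded below. By the Paley–Zygmund inequality, it stays away from zero with probability bounded below. This contradicts (10). ∎
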